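\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{exa}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Conv}{\operatorname{Conv}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse NMF with Archetypal Regularization:\\ Minimax Optimal Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the sensitivity to noise of sparse nonnegative matrix factorization with
archetypal regularization. For $k$ archetypes with condition number $\kappa$, the
robustness theorem of Behdin and Mazumder (2024) amplifies the noise by $k^2\kappa$,
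needs a smallness condition for its strong form, and contains a term that does not
vanish with the noise. We reduce the amplification to $\sqrt k\,\kappa$, remove the
smallness condition, and match estimated and true archetypes one to one. Under the
uniqueness condition of Javadi and Montanari (2020) we also remove the nonvanishing
term. The resulting bound improves on theirs by a factor of at least $k^{3/2}$, allows
sparsity, and holds at every noise level. We then prove a lower bound for all
estimators. For small noise and nearly separable data, the upper and lower bounds agree
up to absolute constants, simultaneously in the rank, the conditioning, the noise, the
distance from separability and the uniqueness parameter.
\end{abstract}

\section{Introduction}
Nonnegative Matrix Factorization (NMF) \citep{LS} approximates a data matrix
$X\in\R^{m\times n}$ by a product $WH$ of nonnegative matrices with inner dimension $k$.
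When the rows of $W$ sum to one, the rows of $H$, called archetypes, are the vertices of
a simplex that approximately encloses the data. Many simplices do this, so a rule is
needed to select one. This paper determines how sensitive one such rule is to noise.

\smallskip
\noindent\textbf{Archetypal Analysis.} \citet{CB} require the archetypes to lie in the
convex hull of the data. \citet{JM} relax this requirement and minimize the distance of
the archetypes from that hull, subject to a good fit. Their rule remains meaningful when
the data are not \emph{separable} \citep{DS}, that is, when some archetypes are missing
from the noiseless data.

\smallskip
\noindent\textbf{Robustness.} Suppose each data point is moved by at most $\delta$. For
separable data, several methods recover the archetypes with error linear in $\delta$
\citep{AGKM,GV}, and tight analyses exist for some of them \citep{G19,BG}. Less is known
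without separability. \citet{GZ} treat subset-separable data. \citet{BGS} prove an error
of order $\sqrt\delta$ for minimum-volume NMF under an expanded sufficiently scattered
condition. For archetypal regularization, \citet{JM} obtain an error linear in $\delta$
when the noise is small and a quantitative uniqueness condition holds. Their constant
grows as $k^{7/2}$ or faster even for orthonormal archetypes.

\smallskip
\noindent\textbf{Sparsity.} The closest work to ours is that of \citet{BM}. They add a
constraint on the number of nonzero entries of $H$ and call the estimator Sparse
Archetypal Analysis (SAA). Their main result (Theorem~3 there) bounds two one-sided
errors by a sum of three terms: the noise, the failure of the true archetypes to be
sparse, and their distance from the noiseless data. The last term survives when the other
two vanish. We are not aware of later improvements to this theorem or to that of
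\citet{JM}.

\smallskip
\noindent\textbf{Our Contributions.}
\begin{itemize}
\item We bound the error of SAA under the best one-to-one matching of archetypes, with no
smallness condition. The bound implies both parts of the theorem of \citet{BM} and lowers
the power of $k$ in each of their coefficients by at least $3/2$
(Theorem~\ref{main}, Part~1).
\item We remove the nonvanishing term under the uniqueness condition of \citet{JM}. This
extends their theorem to sparse and misspecified models, and improves it by a factor of at
least $k^{3/2}$ in their own setting (Theorem~\ref{main}, Parts~2 and~3).
\item We determine the minimax error up to absolute constants for small noise and nearly
separable data. SAA attains it without knowing the conditioning, the distance from
separability or the uniqueness parameter (Theorem~\ref{minimax}).
\end{itemize}

\noindent\textbf{Notation.} Vectors are rows and $\|\cdot\|$ is the Euclidean norm. The
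$i$-th rows of $A$ and $A_0$ are $a_i$ and $a_i^0$. We write $e_i$ for the coordinate
vectors and $\Delta^k$ for the set of probability vectors in $\R^k$. The convex hull of the
rows of $B$ is $\Conv(B)$, and $\dist(x,B)$ is the distance from $x$ to this hull. Put
\[
D(A,B)=\sum_i\dist(a_i,B)^2,\qquad \rho(A,B)=D(A,B)^{1/2}+D(B,A)^{1/2}.
\]
The number of nonzero entries of $A$ is $\|A\|_0$. The matrix $P_\ell(A)$ keeps $\ell$
entries of largest magnitude and sets the others to zero, and
$P_\ell^\perp(A)=A-P_\ell(A)$. Finally $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. The
theorems and the proposition are proved in the appendix.

\section{Problem Formulation}
For a tolerance $\alpha$ and a sparsity budget $\ell$, the SAA estimator of \citet{BM} is
\begin{equation}\label{saa}
\hat H\in\argmin_{H\in\R^{k\times n}_{\ge0}}D(H,X)\quad\text{s.t.}\quad
\dist(x_i,H)\le\alpha\ \ (i\in[m]),\qquad\|H\|_0\le\ell .
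\end{equation}

\subsection{Model setup}\label{model}
We use the model of \citet{BM}. Let $k\ge2$. The noiseless matrix $X_0=W_0H_0$ has rank
$k$, the rows of $W_0$ lie in $\Delta^k$, and $H_0$ is the unique solution, up to the order
of its rows, of
\begin{equation}\label{noiseless}
\min_{H\in\R^{k\times n}_{\ge0}}D(H,X_0)\quad\text{s.t.}\quad\Conv(X_0)\subseteq\Conv(H).
\end{equation}
We observe $X=X_0+Z$, where $Z$ is arbitrary subject to $\max_i\|z_i\|\le\delta$. Set
\[
\gamma=D(H_0,X_0)^{1/2},\qquad\beta=\|P_\ell^\perp(H_0)\|_F,\qquad
\beta_\infty=\max_i\|e_iP_\ell^\perp(H_0)\|\le\beta .
\]
Thus $\gamma=0$ exactly for separable data, and $\beta=0$ exactly when $H_0$ is
$\ell$-sparse. Let $\mu>0$ be the largest radius of a $(k-1)$-dimensional ball in
$\Conv(X_0)$.

We measure the conditioning of a matrix $A$ with $k$ affinely independent rows by
\[
b(A)=\max_{i,j}\|a_i-a_j\|,\qquad
\sigma(A)=\min\Big\{\|yA\|:\|y\|=1,\ \sum_iy_i=0\Big\},\qquad
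\chi(A)=\frac{b(A)}{\sigma(A)} .
\]
Without an argument, $b,\sigma,\chi,\kappa$ refer to $H_0$. One has
$\sqrt2\le\chi\le\sqrt2\,\kappa$ (Lemma~\ref{basic}). Unlike $\kappa$, the quantity $\chi$
is unchanged when the simplex is translated.

\subsection{Robustness to noise}
Let $\mathcal L(A,B)=\sum_i\min_j\|a_i-b_j\|^2$. \citet{BM} call a bound on
$\mathcal L(H_0,\hat H)$ \emph{weak} robustness and a bound on $\mathcal L(\hat H,H_0)$
\emph{strong} robustness. We work with the matching distance
\[
d(A,B)=\min_{\Pi}\|A-\Pi B\|_F\ \ge\ \max\{\mathcal L(A,B)^{1/2},\mathcal L(B,A)^{1/2}\},
\]
where $\Pi$ ranges over permutation matrices. It is symmetric and satisfies the triangle
inequality. Some of our results use the following condition.

\begin{dfn}[\citealp{JM}]\label{unique}
Let $0<\eta\le1$. The pair $(X_0,H_0)$ is \emph{$\eta$-unique} if every $H\in\R^{k\times n}$
with $\Conv(X_0)\subseteq\Conv(H)$ satisfies
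$D(H,X_0)^{1/2}\ge\gamma+\eta\,\rho(H,H_0)$.
\end{dfn}

\begin{rmk}\label{etarange}
Separable pairs are $1$-unique, because $\Conv(X_0)=\Conv(H_0)$. For all other pairs,
$\eta\le k^{-1/2}$. Indeed, choose $i$ with $\gamma_i:=\dist(h_i^0,X_0)\le\gamma/\sqrt k$.
Obtain $H$ by moving $h_i^0$ a distance $s$ directly away from the nearest point in the hull
of the other rows. Then $\Conv(H_0)\subseteq\Conv(H)$ and $\rho(H,H_0)=s$. Hence
$\gamma+\eta s\le(\gamma^2+2\gamma_is+s^2)^{1/2}$, and $s\downarrow0$ gives
$\eta\le\gamma_i/\gamma$.
\end{rmk}

\subsection{Close hulls have close vertices}
The following inequality turns distances between hulls into a matching of vertices. Its
constants do not involve $k$, and $B$ is not assumed to be close to $A$.

\begin{thm}\label{match}
Let $A\in\R^{k\times n}$ have affinely independent rows. For every $B\in\R^{k\times n}$,
\[
d(A,B)\le2\chi(A)\,D(A,B)^{1/2}+\big(2\chi(A)+1\big)\,D(B,A)^{1/2}.
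\]
\end{thm}

Related comparisons, for nearest-vertex distances, appear in \citet{N15} and \citet{JM}. The
second term cannot be freed of the conditioning, as the next example shows.

\begin{exa}
Let $A$ have rows $(-1,0,1)$, $(1,0,1)$, $(0,\epsilon,1)$, and obtain $B$ by replacing the
last row with $(1,2\epsilon,1)$. Then $D(A,B)=0$ and $D(B,A)^{1/2}\le2\epsilon$, while
$\mathcal L(A,B)\ge1$. In particular, the inequality
$\mathcal L(A,B)^{1/2}\le2\kappa(A)D(A,B)^{1/2}+(1+\sqrt2)\sqrt k\,D(B,A)^{1/2}$, quoted as
Lemma~4 in \citet{BM}, fails as stated. We do not use it, and the conclusions of their
Theorem~3 follow from \eqref{kappaform} below.
\end{exa}

\section{Robustness of Sparse Archetypal Analysis}
We now state the main upper bounds.

\begin{thm}\label{main}
Let $X_0,H_0$ be as in Section~\ref{model}. Let $\alpha\ge\delta+\beta_\infty$ and
$t=\alpha+\delta$. Problem~\eqref{saa} has a solution, and every solution $\hat H$ satisfies
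the following.
\begin{enumerate}
\item (General bound)
\[
d(\hat H,H_0)\le(4\chi+1)\big(\gamma+\sqrt k\,t\big).
\]
\item (Vanishing error) If $(X_0,H_0)$ is $\eta$-unique, then
\[
d(\hat H,H_0)\le21\,\chi\,\frac b\mu\,\frac{\sqrt k\,t}{\eta}.
\]
\item (Rate free of $\mu$) If $(X_0,H_0)$ is $\eta$-unique, and either $\gamma\le\sigma/2$ or
$t\le\eta\mu/(84\chi^2\sqrt k)$, then
\[
d(\hat H,H_0)\le66\,\chi^2\,\frac{k^{3/2}\,t}{\eta}.
\]
\end{enumerate}
\end{thm}

Part~1 does not use that $H_0$ solves \eqref{noiseless}. The proof of all three parts also
applies when the sign constraint is dropped from \eqref{saa}.

\paragraph{Comparison with \citet{BM}:} With their tolerance $\alpha=\delta+\beta$, Part~1
gives
\begin{equation}\label{kappaform}
d(\hat H,H_0)\le(4\sqrt2\,\kappa+1)\big(\gamma+2\sqrt k\,\delta+\sqrt k\,\beta\big).
\end{equation}
In place of $\gamma$ they have the distance from $H_0$ to the hull of $k$ selected rows of
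$X_0$, which is at least $\gamma$. The orders of the coefficients are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & coefficient of $\gamma$ & coefficients of $\delta,\beta$ & smallness condition\\
\hline
Their weak bound & $k^{3/2}\kappa^2$ & $k^2\kappa$ & no\\
Their strong bound & $k^2\kappa$ & $k^{3/2}\kappa+k^{5/2}$ & yes\\
Matching bound \eqref{kappaform} & $\kappa$ & $\sqrt k\,\kappa$ & no\\
\hline
\end{tabular}
\end{center}
The explicit coefficients in \eqref{kappaform} are below theirs for every $k\ge2$. Their
smallness condition requires, among other things,
$\delta\le\sigma_{\min}(H_0)/(12k^{5/2})$.

\paragraph{Comparison with \citet{JM}:} Take $\ell=kn$ and $\alpha=\delta$. For $\eta$-unique
data with $\delta\le\eta\mu/(30k^{3/2})$, their Theorem~1 (in the arXiv version) states
\[
\mathcal L(H_0,\hat H)^{1/2}\le120\,\frac{\sigma_{\max}(H_0)}{\mu}
\max\Big\{1,\frac{\kappa}{\sqrt k}\Big\}\frac{k^{5/2}\delta}{\eta}.
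\]
Part~2 gives $d(\hat H,H_0)\le84\,\kappa\,\sigma_{\max}(H_0)\sqrt k\,\delta/(\mu\eta)$ for
every $\delta$. This is smaller by a factor of at least $\max\{k^{3/2},k^2/\kappa\}$. The idea
of enlarging the estimated simplex until it encloses $X_0$, and then invoking uniqueness,
comes from their proof. The enlarged simplex is used only in Definition~\ref{unique}, so it
need not be sparse or nonnegative. This is why the idea extends to SAA.

\smallskip
For a fixed instance the error tends to zero even without $\eta$-uniqueness, although the
constants are then not explicit.

\begin{pro}\label{holder}
Let $X_0,H_0$ be as in Section~\ref{model}. There are $C,\vartheta>0$, depending only on
$X_0$, such that $d(\hat H,H_0)\le Ct^{\vartheta}$ whenever
$\alpha\ge\delta+\beta_\infty$ and $t=\alpha+\delta\le1$.
\end{pro}

\subsection{The separable case}
When $\gamma=0$, Proposition~1 of \citet{BM} gives an error of order
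$(\kappa\sqrt k+k)(\delta+\beta)$, and they read their experiments as evidence that linear
growth in $k$ is tight. By \eqref{kappaform}, the order is at most
$\kappa\sqrt k(\delta+\beta)$. Neither of these two terms can be reduced for SAA.

\begin{exa}\label{blocks}
Let $k=3q+1$, $\Lambda\ge1$ and $0\le\beta<1$. Let $X=X_0=H_0$ be block diagonal, with $q$
copies of
\[
B=\begin{bmatrix}2\Lambda&0&0\\0&2\Lambda&0\\\Lambda&\Lambda&1\end{bmatrix}
\]
and a final $1\times2$ block $(1,\beta)$. Since $\|B\|_F^2\le11\Lambda^2$ and
$\|B^{-1}\|_F^2\le2$, we have $\kappa\le5\Lambda$. Also $\kappa\ge\Lambda$. Take $\ell=5q+1$,
so that $P_\ell$ deletes only the entry $\beta$. Let one of $\delta,\beta$ be zero and let
$\alpha=\delta+\beta$ be small.

Put $s=\alpha/2$. Obtain $H'$ from $P_\ell(H_0)$ by replacing $b_3$ with
$b_3'=(1-s)b_3+sb_1$ in every copy of $B$. The support is unchanged and
$(b_3'+sb_2)/(1+s)$ is within $2s$ of $b_3$, so $H'$ is feasible for \eqref{saa}. Only its
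last row, $p=(0,\dots,0,1,0)$, can lie outside $\Conv(X)$. If $\beta=0$, the objective at
$H'$ is zero. If $\delta=0$, every solution is close to $H_0$ by Theorem~\ref{main}, so after
reordering it has the support of $P_\ell(H_0)$. The constraint on the last data point then
puts $p$ in its hull, which forces its last row to equal $p$. In both cases $H'$ solves
\eqref{saa}, and
\[
\mathcal L(H_0,H')^{1/2}=\mathcal L(H',H_0)^{1/2}=d(H',H_0)
\ge\sqrt{2q}\,\Lambda s\ge\kappa\sqrt k\,\alpha/15 .
\]
\end{exa}

\begin{rmk}
The amplification of $\beta$ can be avoided if the sparse output need not meet the fit
constraint. Let $\check H$ solve \eqref{saa} with budget $kn$ and $\alpha=\delta$, ordered to
match $H_0$. Since $\|P_\ell(\check H)-\check H\|_F\le\|P_\ell(H_0)-\check H\|_F$, we get
$d(P_\ell(\check H),H_0)\le\beta+2d(\check H,H_0)$. No $\ell$-sparse matrix is closer than
$\beta$ to $H_0$.
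\end{rmk}

\subsection{The minimax error}
Let $\mathcal C$ be the class of $\eta$-unique pairs $(X_0,H_0)$ from Section~\ref{model},
with $k$ archetypes and any $m,n$, such that $\sigma\ge1/2$, $\chi\le\bar\chi$ and
$\gamma\le\bar\gamma$. The bound on $\sigma$ only fixes the scale. Define
\[
\mathcal R=\inf_{\widetilde H}\ \sup_{(X_0,H_0)\in\mathcal C}\ \sup_{\max_i\|z_i\|\le\delta}
d\big(\widetilde H(X_0+Z),H_0\big),
\]
where the infimum is over all estimators.

\begin{thm}\label{minimax}
There is an absolute constant $c>0$ with the following property. For every $k\ge8$,
$\bar\chi\ge3$ and $0<\eta\le1/(100\sqrt k)$ there is $\varepsilon_0>0$ such that, for all
$\bar\gamma,\delta\in[0,\varepsilon_0]$,
\[
c\,\mathcal R_*\le\mathcal R\le132\,\mathcal R_*,\qquad
\mathcal R_*=\bar\chi\left(\sqrt k\,\delta+
\min\Big\{\bar\gamma,\ \frac{\bar\chi\,k^{3/2}\delta}{\eta}\Big\}\right).
\]
The upper bound is attained by SAA with $\alpha=\delta$ and any $\ell\ge\|H_0\|_0$.
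\end{thm}

The ratio of $\delta$ to $\bar\gamma$ is unrestricted, so the theorem covers both regimes
and the transition between them. By Remark~\ref{etarange}, the range of $\eta$ is, up to a
constant, the whole range possible for nonseparable data. Consequently neither term of
Part~1 of Theorem~\ref{main} can be improved by more than a constant in the worst case, and
the same holds for Part~3. The instances in the proof have $\mu\ge\sigma/(2k)$, so they also
attain Part~2. The threshold $\varepsilon_0$ comes from a compactness argument and is not
explicit.

The hard instances are long, thin simplices with groups of vertices at both ends and in the
middle. The data touch about half of the facets only along narrow strips. A small
perturbation tilts these facets about their strips. The tilts add up and slide the middle
vertices along the long axis, in a direction in which the regularizer is flat.

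\section{Conclusion}
The error of SAA is at most of order $\chi(\gamma+\sqrt k\,\alpha)$ at every noise level, and
it is linear in $\alpha$ for $\eta$-unique data. For small noise and nearly separable data,
no estimator improves on these guarantees by more than a constant factor. Like the theorems
they improve, our results concern global minimizers. We have not addressed the output of local
algorithms or the sharp error of the penalized form of SAA.

\appendix
\section*{Proofs and Technical Details}

\section{Additional Notation}
Let $K=\Conv(X_0)$ and let $L$ be its affine hull. Since $X_0$ has rank $k$, this is also the
affine hull of the rows of $H_0$, and it has dimension $k-1$. Write $F(H)=D(H,X_0)^{1/2}$.
This function is $1$-Lipschitz in the Frobenius norm. Adding a vector to a matrix means adding
it to each row. The \emph{$A$-weights} of a point $x$ in the affine hull of the rows of $A$
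are the vector $w$ with $x=wA$ and $\sum_iw_i=1$.

We call $H\in\R^{k\times n}$ \emph{$t$-admissible} if
\begin{equation}\label{adm}
\dist(x,H)\le t\ \text{ for all }x\in K,\qquad\text{and}\qquad F(H)\le\gamma+\sqrt k\,t .
\end{equation}

\section{Technical Lemmas}
\begin{lem}\label{basic}
Let $A,B\in\R^{k\times n}$, where $A$ has affinely independent rows.
\begin{enumerate}
\item[(a)] $\chi(A)\ge\sqrt2$. If $A$ has rank $k$, then $\chi(A)\le\sqrt2\,\kappa(A)$.
\item[(b)] $\sigma(B)\ge\sigma(A)-\|A-B\|_F$.
\item[(c)] $\Conv(A)$ contains the ball of radius $\sigma(A)/k$, in its affine hull, about the
centroid of the rows.
\item[(d)] $\|A-\Pi A\|_F\ge2\sigma(A)$ for each permutation matrix $\Pi\ne I$. Hence
$d(A,B)=\|A-B\|_F$ whenever $\|A-B\|_F\le\sigma(A)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $i\ne j$ we have $\sqrt2\,\sigma(A)\le\|a_i-a_j\|\le\sqrt2\,\sigma_{\max}(A)$. With
$\sigma(A)\ge\sigma_{\min}(A)$ this gives (a). It gives (d) because $\Pi$ moves at least two
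rows. Part (b) follows from the definition. For (c), each $A$-weight of a point in the ball
differs from $1/k$ by at most $1/k$.
\end{proof}

\begin{lem}\label{admissible}
If $\alpha\ge\delta+\beta_\infty$, then \eqref{saa} has a solution and every solution is
$(\alpha+\delta)$-admissible.
\end{lem}
\begin{proof}
Let $\bar H=P_\ell(H_0)$. Then $\|x_i-w_i^0\bar H\|\le\delta+\beta_\infty\le\alpha$, so
$\bar H$ is feasible. The feasible set is closed and the objective is continuous and coercive,
so a solution $\hat H$ exists. We have $\dist(x_i^0,\hat H)\le\alpha+\delta$, and this extends
to $K$ by convexity. The Hausdorff distance between $K$ and $\Conv(X)$ is at most $\delta$.
Therefore
\[
F(\hat H)\le D(\hat H,X)^{1/2}+\sqrt k\,\delta\le D(\bar H,X)^{1/2}+\sqrt k\,\delta
\le F(\bar H)+2\sqrt k\,\delta\le\gamma+\sqrt k(\beta_\infty+2\delta),
\]
and $\beta_\infty+2\delta\le\alpha+\delta$.
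\end{proof}

\begin{lem}\label{transfer}
Let $(X_0,H_0)$ be $\eta$-unique. Suppose $F(G)\le\gamma+x$, $\|G'-G\|_F\le y$ and
$K\subseteq\Conv(G')$. Then $d(G,H_0)\le y+(2\chi+1)(x+y)/\eta$.
\end{lem}
\begin{proof}
We have $F(G')\le\gamma+x+y$, so $\rho(G',H_0)\le(x+y)/\eta$. Apply Theorem~\ref{match} to
$H_0$ and $G'$, and then the triangle inequality.
\end{proof}

\section{Proofs of Main Results}
\subsection{Proof of Theorem \ref{match}}
In this proof $b,\sigma,\chi$ refer to $A$. Let $\epsilon_i=\dist(a_i,B)$ and
$f_j=\dist(b_j,A)$. Let $\lambda(x)$ be the $A$-weights of the orthogonal projection of $x$
onto the affine hull of the rows of $A$. The map $\lambda$ is affine and
$(1/\sigma)$-Lipschitz. Write the point of $\Conv(A)$ nearest to $b_j$ as $q_jA$ with
$q_j\in\Delta^k$, and put $\xi_j=\lambda(b_j)-q_j$. Then $\|\xi_j\|\le f_j/\sigma$.

Some $y\in\Conv(B)$ is within $\epsilon_i$ of $a_i$, so $\lambda_i(y)\ge1-\epsilon_i/\sigma$.
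As $\lambda_i$ is affine, some row $b_{j(i)}$ satisfies the same inequality. Thus
\[
0\le u_i:=1-q_{j(i),i}\le\epsilon_i/\sigma+|\xi_{j(i),i}| .
\]
The index pairs $(j(i),i)$ are distinct even if $i\mapsto j(i)$ is not injective. Hence
$\sum_i\xi_{j(i),i}^2\le\sum_j\|\xi_j\|^2$, and $\|u\|\le(\|\epsilon\|+\|f\|)/\sigma$.

A probability vector has at most one entry above $1/2$. So $i\mapsto j(i)$ is injective on
$\{i:u_i<1/2\}$. Extend this restriction to a permutation $\pi$. Then
$1-q_{\pi(i),i}\le2u_i$ for all $i$: the left side equals $u_i$ if $u_i<1/2$, and is at most
$1$ otherwise. It follows that
\[
\|a_i-b_{\pi(i)}\|\le\|a_i-q_{\pi(i)}A\|+f_{\pi(i)}
\le b\,(1-q_{\pi(i),i})+f_{\pi(i)}\le2b\,u_i+f_{\pi(i)} .
\]
Taking the Euclidean norm over $i$ gives $d(A,B)\le2\chi(\|\epsilon\|+\|f\|)+\|f\|$. \qed

\subsection{Proof of Theorem \ref{main}}
By Lemma~\ref{admissible}, it suffices to prove the bounds for every $t\ge0$ and every
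$t$-admissible $H$.

\medskip\noindent\textbf{Part 1.} Since $K\subseteq\Conv(H_0)$, we have
$D(H,H_0)^{1/2}\le F(H)\le\gamma+\sqrt k\,t$. Also
$\dist(h_i^0,H)\le\dist(h_i^0,X_0)+t$, so $D(H_0,H)^{1/2}\le\gamma+\sqrt k\,t$.
Theorem~\ref{match} gives the claim.

\medskip\noindent\textbf{Part 2.} Put $\Theta=\sqrt k\,bt/\mu$. We have $\mu\le b/2$, so
$\sqrt k\,t\le\Theta/2$. We also have $\gamma\le\sqrt k\,b$. If $t>\mu/2$, then
$\gamma\le2\Theta$ and Part~1 gives $d(H,H_0)\le\frac52(4\chi+1)\Theta\le12\chi\Theta$. Assume
from now on that $t\le\mu/2$, and put $\tau=t/(\mu-t)\le2t/\mu\le1$.

Let $G$ be the row-wise orthogonal projection of $H$ onto $L$, and let $N=H-G$. For $x\in L$
and $w\in\Delta^k$,
\begin{equation}\label{pyth}
\|x-wH\|^2=\|x-wG\|^2+\|wN\|^2,\qquad F(H)^2=F(G)^2+\|N\|_F^2 .
\end{equation}
In particular $G$ is $t$-admissible.

\emph{The error within $L$.} Let $z$ be the center of a ball of radius $\mu$ in $K$. For each
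unit vector $v$ parallel to $L$, we have $\max_{x\in K}\ip v{x-z}\ge\mu$, and so
\[
\max_j\ip v{g_j-z}\ \ge\ \max_{x\in K}\ip v{x-z}-t\ \ge\ (1-t/\mu)\max_{x\in K}\ip v{x-z}.
\]
Hence $G'=z+(1+\tau)(G-z)$ satisfies $K\subseteq\Conv(G')$. Moreover
$\|G-z\|_F\le F(G)+\sqrt k\,b\le\sqrt k(2b+t)\le\frac94\sqrt k\,b$, so
\[
\|G'-G\|_F=\tau\|G-z\|_F\le\tfrac92\Theta .
\]
Lemma~\ref{transfer} gives $d(G,H_0)\le\frac92\Theta+5(2\chi+1)\Theta/\eta$.

\emph{The error normal to $L$.} The rows of $G'$ affinely span $L$, and so do those of $G$.
There is therefore an affine map $\psi$ on $L$ with $\psi(g_j)=h_j-g_j$ for all $j$. Let
$\nu$ be its Lipschitz constant. By \eqref{adm} and \eqref{pyth}, each $x\in K$ is within $t$
of a point $y\in L$ with $\|\psi(y)\|\le t$. Thus $\|\psi\|\le t(1+\nu)$ on $K$. Comparing
the endpoints of a diameter of the ball in the direction of greatest stretch gives
$2\mu\nu\le2t(1+\nu)$, that is, $\nu\le\tau$. Hence $\|\psi(z)\|\le2t$ and
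\[
\|N\|_F\le\sqrt k\,\|\psi(z)\|+\tau\|G-z\|_F\le\tfrac{11}2\Theta .
\]
Adding the two errors, $d(H,H_0)\le(10\chi+15)\Theta/\eta\le21\chi\Theta/\eta$, where we used
$\eta\le1$ and $\chi\ge\sqrt2$.

\medskip\noindent\textbf{Part 3.} Suppose first that $\gamma\le\sigma/2$. The points of $K$
nearest to the rows of $H_0$ form a matrix at Frobenius distance $\gamma$ from $H_0$. By
Lemma~\ref{basic}(b,c), $\mu\ge\sigma/(2k)$. Part~2 then gives
$d(H,H_0)\le42\chi^2k^{3/2}t/\eta$.

Now suppose that $t\le\eta\mu/(84\chi^2\sqrt k)$, and put $\Xi=\chi k^{3/2}t$. We claim that
every $2t$-admissible matrix $M$ with rows in $L$ satisfies
\begin{equation}\label{inplane}
d(M,H_0)\le\min\{\sigma/2,\ 17\chi\,\Xi/\eta\}.
\end{equation}
The first bound is Part~2 with $2t$ in place of $t$. By Lemma~\ref{basic}(b,c), $\Conv(M)$
then contains the ball in $L$ of radius $\sigma/(2k)$ about the centroid $\bar m$. So the hull
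of $M'=\bar m+(1+4kt/\sigma)(M-\bar m)$ contains all points of $L$ within $2t$ of $\Conv(M)$,
and in particular it contains $K$. If $\bar h$ is the centroid of $H_0$, then
$\|H_0-\bar h\|_F^2=\frac1{2k}\sum_{i,j}\|h_i^0-h_j^0\|^2\le kb^2/2$. Hence
\[
\|M-\bar m\|_F\le\|M-\bar h\|_F\le b\sqrt{k/2}+\sigma/2\le\sqrt k\,b,
\]
and $\|M'-M\|_F\le4\Xi$. Since $2\sqrt k\,t\le\Xi$, Lemma~\ref{transfer} gives
$d(M,H_0)\le(10\chi+9)\Xi/\eta$. This proves \eqref{inplane}.

We control the normal part by folding it into $L$. Write $H=G+N$ as in \eqref{pyth}. Let $T$
be a linear map that sends $k-1$ leading right singular vectors of $N$ to orthonormal vectors
parallel to $L$, and vanishes on their orthogonal complement. Then $T$ is a contraction, and
$\|NT\|_F^2\ge\|N\|_F^2/2$ because $N$ has rank at most $k$. Let the rows of $P$ be the points
of $K$ nearest to the rows of $G$. Replacing $T$ by $-T$ if necessary, assume that
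$\ip{G-P}{NT}\le0$. For $s\in[0,1]$, the matrix $G_s=G+sNT$ has rows in $L$. By \eqref{pyth},
\[
F(G_s)^2\le\|G-P+sNT\|_F^2\le F(G)^2+\|N\|_F^2=F(H)^2 .
\]
Also by \eqref{pyth}, $\|x-wG_s\|\le\|x-wG\|+\|wN\|\le2\|x-wH\|$ for $x\in K$ and
$w\in\Delta^k$. So each $G_s$ is $2t$-admissible and satisfies \eqref{inplane}.

By Lemma~\ref{basic}(d), the closed balls of radius $\sigma/2$ about the matrices $\Pi H_0$ are
disjoint. The segment $\{G_s\}$ is connected, so it lies in a single ball. Thus $G_0$ and
$G_1$ are within $17\chi\Xi/\eta$ of the same $\Pi H_0$, and $\|NT\|_F\le34\chi\Xi/\eta$.
Finally,
\[
d(H,H_0)\le d(G,H_0)+\|N\|_F\le(17+34\sqrt2)\chi\,\Xi/\eta\le66\chi\,\Xi/\eta .
\]
This completes the proof. \qed

\subsection{Proof of Proposition \ref{holder}}
We use the \L ojasiewicz inequality \citep[Corollary~2.6.7]{BCR}: if $f,g$ are continuous
semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$,
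then $|g|^p\le C'|f|$ for some $C'$ and some integer $p\ge1$. On the set
$\{H\ge0:F(H)\le\gamma+\sqrt k\}$, take
\[
f(H)=\max_i\dist(x_i^0,H)+\max\{F(H)-\gamma,0\},\qquad g(H)=d(H,H_0).
\]
A zero of $f$ solves \eqref{noiseless}, so it is a zero of $g$. For $t\le1$,
Lemma~\ref{admissible} shows that $\hat H$ lies in the set and that
$f(\hat H)\le(1+\sqrt k)t$. The claim follows with $\vartheta=1/p$. \qed

\subsection{Proof of Theorem \ref{minimax}}
We first describe the hard instances and prove two lemmas about them. Throughout, $k$,
$\bar\chi$ and $\eta$ are fixed as in the theorem.

\paragraph{The simplex.} Let $q=\lfloor k/4\rfloor\ge2$, so that $k\le5.5q$. Let
$\Lambda=\bar\chi/3\ge1$ and $\theta=150\eta/\Lambda$. Choose $u,g\in\{-1,0,1\}^k$ with
disjoint supports, each having $q$ entries equal to $1$ and $q$ entries equal to $-1$. Call
$i$ an \emph{end} index if $u_i\ne0$, and a \emph{middle} index otherwise. Let
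$A\in\R^{k\times(k+1)}$ have rows
\[
a_i=(e_i,\Lambda u_i).
\]
Then $\sigma(A)\ge1$ and $b(A)\le\sqrt6\,\Lambda$. So all matrices close enough to $A$ have
$\sigma\ge1/2$ and $\chi\le\bar\chi$. Define
\[
A_s=(I+s\,g^\top u)A,\qquad\text{with rows }\ a_i^s=a_i+s\,g_i\,uA .
\]
Since $\ip ug=0$, a point with $A$-weights $w$ has $A_s$-weights
\begin{equation}\label{weights}
w-s\ip wg\,u .
\end{equation}

\paragraph{Residual directions.} For a middle index $i$, let $\pi_i\in\Delta^k$ be uniform.
For an end index $i$, let $\pi_i$ be the mixture of the uniform vector on $[k]$, with weight
$1/\Lambda$, and the uniform vector on $\{j:u_j=u_i\}$, with weight $1-1/\Lambda$. In both
cases $\ip{\pi_i}g=0$. Let $V$ have rows
\[
v_i=(e_i-\pi_i)A=(e_i-\pi_i,\,u_i),\qquad\text{so that }\ 0<\|V\|_F\le\sqrt{3k}.
\]
For $j\ne i$, put
\[
c_{ij}=\ip{v_i}{a_i-a_j}=1-\pi_{ii}+\pi_{ij}+\Lambda u_i(u_i-u_j).
\]
This equals $1$ if $i$ is a middle index or $u_j=u_i$. Otherwise it is at least
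$\Lambda|u_i-u_j|$. Consequently,
\begin{equation}\label{cij}
c_{ij}\ge1,\qquad M_j:=\sum_{i\ne j}c_{ij}\ge q\Lambda,\qquad
\|a_i-a_j\|\le\sqrt3\,c_{ij}\ \text{ for end indices }i .
\end{equation}
Let $\bar w_j=M_j^{-1}\sum_{i\ne j}c_{ij}e_i$. For an end index $j$ we have
$\ip{\bar w_j}g=0$, because $g_j=0$ and $c_{ij}=1$ whenever $g_i\neq0$. Hence, for every $j$,
the vector $\bar w_j$ lies in the polytope
\[
Q_j=\begin{cases}
\{w\in\Delta^k:w_j=0,\ |\ip wg|\le\theta\}&\text{if $j$ is an end index},\\
\{w\in\Delta^k:w_j=0\}&\text{if $j$ is a middle index}.
\end{cases}
\]
Let $\mathcal W_j$ be the set of midpoints between $\bar w_j$ and the vertices of $Q_j$. Each
vector in $\mathcal W_j$ has $j$-th entry zero and all other entries positive.

\paragraph{The data.} Let $\zeta>0$ and $0\le s_1\le\zeta/k$. For each $j$, fix $j'\ne j$ with
$u_{j'}=u_j$. For $s\in\{0,s_1\}$, let $Y_s$ be the matrix with the following rows:
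\begin{itemize}
\item the \emph{corner points} $a_i^r-\zeta v_i$, for $i\in[k]$ and both $r\in\{0,s_1\}$;
\item the \emph{contact points} $wA+s\ip wg\,u_j\,(a_j-a_{j'})$, for $j\in[k]$ and
$w\in\mathcal W_j$.
\end{itemize}
Only the contact points of end indices depend on $s$. For these, $|\ip wg|\le\theta/2$ and
$\|a_j-a_{j'}\|=\sqrt2$. Thus
\begin{equation}\label{close}
\text{corresponding rows of $Y_0$ and $Y_{s_1}$ are within $s_1\theta$ of each other.}
\end{equation}
In the next two lemmas, ``small'' is uniform over $s_1\in[0,\zeta/k]$ and $s\in\{0,s_1\}$.

\begin{lem}\label{geometry}
For small $\zeta$, the set $\Conv(Y_s)$ has dimension $k-1$ and lies in $\Conv(A_s)$. The
contact points of index $j$ have $j$-th $A_s$-weight zero. Moreover,
\begin{equation}\label{support}
\ip{v_i}{y-(a_i^s-\zeta v_i)}\le0\qquad\text{for all }y\in\Conv(Y_s),\ i\in[k],
\end{equation}
and $D(A_s,Y_s)^{1/2}=\zeta\|V\|_F$.
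\end{lem}
\begin{proof}
By \eqref{weights}, a corner point has $A_s$-weights
\[
(1-\zeta)e_i+\zeta\pi_i+\big(r-s(1-\zeta)\big)g_i\,u .
\]
These are nonnegative, because $|r-s(1-\zeta)|\le\zeta/k$ and $\pi_i$ is uniform when
$g_i\ne0$. Since $u_j(g_j-g_{j'})=0$, a contact point has $A_s$-weights
\[
w+s\ip wg\big(u_j(e_j-e_{j'})-u\big).
\]
The $j$-th weight is zero, and the others are positive for small $\zeta$. As $\zeta\to0$ the
corner points tend to the rows of $A$, which gives the dimension.

It suffices to check \eqref{support} on the rows of $Y_s$. The two corner points of index $i$
give equality, because $\ip{v_i}{uA}=0$ when $g_i\ne0$. Every other row tends, as
$\zeta\to0$, to some $wA$ with $w\in\Delta^k\setminus\{e_i\}$. The left side of
\eqref{support} then tends to $-\sum_{j\ne i}w_jc_{ij}<0$. This proves \eqref{support}. It
follows that $a_i^s-\zeta v_i$ is the point of $\Conv(Y_s)$ nearest to $a_i^s$.
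\end{proof}

\begin{lem}\label{isunique}
For small $\zeta$, the pair $(Y_s,A_s)$ satisfies the inequality of Definition~\ref{unique}.
\end{lem}
\begin{proof}
Suppose not. Then along a sequence with $\zeta\to0$ there are matrices $H$ with
$\Conv(Y_s)\subseteq\Conv(H)$ and
\begin{equation}\label{violate}
D(H,Y_s)^{1/2}<\zeta\|V\|_F+\eta\,\rho(H,A_s).
\end{equation}
All limits below are along this sequence.

\emph{Step 1: a limiting direction.} Both $\Conv(H)$ and $\Conv(A_s)$ contain $\Conv(Y_s)$, so
$\rho(H,A_s)\le D(H,Y_s)^{1/2}+\zeta\|V\|_F$. With \eqref{violate}, this gives
$(1-\eta)\rho(H,A_s)\le2\zeta\|V\|_F\to0$. By Theorem~\ref{match}, we may order the rows so
that $H\to A$. Since $\Conv(Y_s)$ has dimension $k-1$, the rows of $H$ and of $A_s$ have the
same affine hull. Hence $H=(I+E)A_s$, where $E$ has zero row sums and
$\epsilon:=\|E\|_F\to0$. By \eqref{violate}, $E\ne0$. Along a subsequence,
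$E/\epsilon\to N$, where $N\ne0$ has zero row sums.

A contact point with $A_s$-weights $\tilde w$ has $H$-weights
$\tilde w(I+E)^{-1}=\tilde w-\tilde wE+O(\epsilon^2)$, and these are nonnegative. For a contact
point of index $j$ we have $\tilde w_j=0$. Dividing by $\epsilon$ gives $(wN)_j\le0$ for all
$w\in\mathcal W_j$. With $\phi_j=-(\bar w_jN)_j$, this says
\begin{equation}\label{cone}
(wN)_j\le\phi_j\qquad\text{for all }w\in Q_j .
\end{equation}
Taking $w=\bar w_j$ shows that $\phi_j\ge0$. Put
\[
\Phi=\sum_jM_j\phi_j=-\sum_{i\ne j}c_{ij}N_{ij}=\ip V{NA},\qquad
r_i=\sum_{j\ne i}c_{ij}|N_{ij}| .
\]

\emph{Step 2: growth of the objective.} By the Cauchy--Schwarz inequality and
\eqref{support},
\[
\|V\|_F\,D(H,Y_s)^{1/2}\ge\sum_i\ip{v_i}{h_i-a_i^s+\zeta v_i}=\zeta\|V\|_F^2+\ip V{EA_s}.
\]
Together with \eqref{violate}, this gives
\begin{equation}\label{step2}
\Phi\le\sqrt{3k}\,\eta\,\limsup\rho(H,A_s)/\epsilon .
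\end{equation}

\emph{Step 3: movement of the hull.} Let $n_i=\sum_{j\ne i}N_{ij}(e_j-e_i)$ be the $i$-th row of
$N$. Then $h_i-a_i^s=\epsilon\,n_iA+o(\epsilon)$. For an end index $i$, \eqref{cij} gives
$\|n_iA\|\le\sqrt3\,r_i$.

For a middle index $i$, we have $n_iA=(n_i,\Lambda\xi)$ with $\xi=\ip{n_i}u$. Here
$|\xi|\le r_i$ and $\|n_i\|\le\sqrt2\,r_i$. Choose end indices $l,l'$ with $u_l|\xi|=\xi$ and
$u_{l'}=-u_l$. Then
\begin{align*}
h_i-\big[a_i^s+\epsilon|\xi|(a_l^s-a_i^s)\big]
&=\epsilon\,\big(n_i-|\xi|(e_l-e_i),\,0\big)+o(\epsilon),\\
\big[h_i+\epsilon|\xi|(h_{l'}-h_i)\big]-a_i^s
&=\epsilon\,\big(n_i+|\xi|(e_{l'}-e_i),\,0\big)+o(\epsilon).
\end{align*}
The bracketed points eventually lie in $\Conv(A_s)$ and $\Conv(H)$, respectively.

So, for every $i$, both $\dist(h_i,A_s)$ and $\dist(a_i^s,H)$ are at most
$3\epsilon r_i+o(\epsilon)$. Therefore
\begin{equation}\label{step3}
\limsup\rho(H,A_s)/\epsilon\le6\|r\| .
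\end{equation}

\emph{Step 4: duality.} For an end index $j$, linear programming duality gives
\[
\max_{w\in Q_j}(wN)_j=\min_{\tau\in\R}\Big\{\max_{i\ne j}(N_{ij}-\tau g_i)+\theta|\tau|\Big\}.
\]
Let $\tau_j$ attain this minimum, and set $\tau_j=0$ for middle indices $j$. Put
$R_{ij}=N_{ij}-\tau_jg_i$ for $i\ne j$. By \eqref{cone} and $\tau_j\ip{\bar w_j}g=0$, we have
for every $j$
\[
R_{ij}\le\phi_j-\theta|\tau_j|\quad(i\neq j),\qquad\sum_{i\ne j}c_{ij}R_{ij}=-M_j\phi_j .
\]
Averaging the inequality with weights $c_{ij}/M_j$ gives $\theta|\tau_j|\le2\phi_j$. Also
$|R_{ij}|=2\max\{R_{ij},0\}-R_{ij}\le2\phi_j-R_{ij}$, so
$\sum_{i\ne j}c_{ij}|R_{ij}|\le3M_j\phi_j$.

Since $c_{ij}=1$ whenever $g_i\ne0$, we have
$r_i\le\sum_{j\ne i}c_{ij}|R_{ij}|+|g_i|\sum_j|\tau_j|$. Using $M_j\ge q\Lambda$ and
$\theta\Lambda=150\eta$, we obtain
\begin{equation}\label{step4}
\|r\|\le3\Phi+\sqrt{2q}\,\frac{2\Phi}{\theta q\Lambda}
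\le3\Phi\Big(1+\frac1{150\,\eta\sqrt q}\Big).
\end{equation}
As $N\ne0$ has zero row sums, $r\ne0$, and so $\Phi>0$. Combining \eqref{step2},
\eqref{step3} and \eqref{step4},
\[
1\le18\sqrt3\Big(\eta\sqrt k+\frac{\sqrt{k/q}}{150}\Big)
\le32\Big(\frac1{100}+\frac{\sqrt{5.5}}{150}\Big)<1,
\]
which is a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{minimax}}]
For the upper bound, take $\varepsilon_0\le1/4$, so that $\gamma\le\sigma/2$ throughout
$\mathcal C$. Then apply Parts~1 and~3 of Theorem~\ref{main} with $t=2\delta$.

For the lower bound we use the standard two-point argument. Suppose $(X_0,H_0)$ and
$(X_0',H_0')$ lie in $\mathcal C$, and corresponding rows of $X_0$ and $X_0'$ are within
$2\delta$. Then $(X_0+X_0')/2$ is a possible observation under both, so
$\mathcal R\ge d(H_0,H_0')/2$.

In the pairs below, the archetypes tend to $A$ as $\varepsilon_0\to0$. We add
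$(1,\dots,1,2\Lambda)$ to every archetype and data point. This changes no distance, and it
turns $A$, hence also every nearby matrix, into a positive matrix of rank $k$. The data have
affine dimension $k-1$, so they then have rank $k$. Finally, $\eta$-uniqueness and
Theorem~\ref{match} imply uniqueness in \eqref{noiseless}. Thus, for small $\varepsilon_0$,
membership in $\mathcal C$ reduces to $\eta$-uniqueness and $\gamma\le\bar\gamma$. We also take
$\varepsilon_0$ small enough for Lemma~\ref{basic}(d) to apply.

\emph{The first term.} Let $s=\delta/2$, and fix $l,l'$ with $u_l=1$ and $u_{l'}=-1$. For end
indices put $a_i'=a_i''=a_i$. For middle indices put
\[
a_i'=(1-s)a_i+sa_l,\qquad a_i''=\frac{a_i'+sa_{l'}}{1+s},
\]
so that $\|a_i''-a_i\|\le s\|a_l+a_{l'}-2a_i\|=\sqrt6\,s\le2\delta$. We have
$\Conv(A'')\subseteq\Conv(A')\subseteq\Conv(A)$. Stacking $A$ on $A'$ therefore gives separable
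data with archetypes $A$. Stacking $A''$ on $A'$ gives separable data with archetypes $A'$.
Both pairs are $1$-unique and have $\gamma=0$. There are at least $k/2$ middle indices, so
\[
2\mathcal R\ge d(A,A')=\|A-A'\|_F\ge s\Lambda\sqrt{k/2}\ge\bar\chi\sqrt k\,\delta/9 .
\]

\emph{The second term.} We may assume $\bar\gamma>0$. Take $\zeta=\bar\gamma/\sqrt{3k}$ and
$s_1=\min\{\zeta/k,\ \delta/\theta\}$. By Lemmas~\ref{geometry} and~\ref{isunique}, the pairs
$(Y_0,A)$ and $(Y_{s_1},A_{s_1})$ are $\eta$-unique and have $\gamma\le\bar\gamma$. By
\eqref{close}, their data are within $\delta$ row by row. Hence
\[
2\mathcal R\ge d(A,A_{s_1})=s_1\|g\|\,\|uA\|\ge s_1\Lambda(2q)^{3/2}
\ge\frac{\bar\chi}{3^{5/2}}
\min\Big\{\frac{\bar\gamma}{\sqrt3},\ \frac{\bar\chi\,k^{3/2}\delta}{450\,\eta}\Big\},
\]
where we used $2q\ge k/3$. Averaging the two lower bounds gives
$\mathcal R\ge c\,\mathcal R_*$.
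\end{proof}

\begin{thebibliography}{99}
\bibitem[Arora et~al.(2016)]{AGKM}
S.~Arora, R.~Ge, R.~Kannan and A.~Moitra. Computing a nonnegative matrix
factorization---provably. \emph{SIAM Journal on Computing}, 2016. arXiv:1111.0952.

\bibitem[Barbarino and Gillis(2025)]{BG}
G.~Barbarino and N.~Gillis. On the robustness of the successive projection algorithm.
\emph{SIAM Journal on Matrix Analysis and Applications}, 46(3):2140--2170, 2025.

\bibitem[Barbarino et~al.(2025)]{BGS}
G.~Barbarino, N.~Gillis and S.~Saha. Robustness of minimum-volume nonnegative matrix
factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

\bibitem[Behdin and Mazumder(2024)]{BM}
K.~Behdin and R.~Mazumder. Sparse NMF with archetypal regularization: computational and
robustness properties. \emph{Journal of Machine Learning Research}, 25(36):1--62, 2024.
arXiv:2104.03527.

\bibitem[Bochnak et~al.(1998)]{BCR}
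J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Cutler and Breiman(1994)]{CB}
A.~Cutler and L.~Breiman. Archetypal analysis. \emph{Technometrics}, 36:338--347, 1994.

\bibitem[Donoho and Stodden(2003)]{DS}
D.~Donoho and V.~Stodden. When does non-negative matrix factorization give a correct
decomposition into parts? In \emph{Advances in Neural Information Processing Systems}, 2003.

\bibitem[Ge and Zou(2015)]{GZ}
R.~Ge and J.~Zou. Intersecting faces: non-negative matrix factorization with new guarantees.
In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Gillis(2019)]{G19}
N.~Gillis. Separable simplex-structured matrix factorization: robustness of combinatorial
approaches. In \emph{IEEE ICASSP}, 2019.

\bibitem[Gillis and Vavasis(2015)]{GV}
N.~Gillis and S.~A.~Vavasis. Semidefinite programming based preconditioning for more robust
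near-separable nonnegative matrix factorization. \emph{SIAM Journal on Optimization}, 2015.
arXiv:1310.2273.

\bibitem[Javadi and Montanari(2020)]{JM}
H.~Javadi and A.~Montanari. Nonnegative matrix factorization via archetypal analysis.
\emph{Journal of the American Statistical Association}, 115:896--907, 2020. arXiv:1705.02994.

\bibitem[Lee and Seung(1999)]{LS}
D.~D.~Lee and H.~S.~Seung. Learning the parts of objects by non-negative matrix
factorization. \emph{Nature}, 401:788--791, 1999.

\bibitem[Nguyen(2015)]{N15}
X.~Nguyen. Posterior contraction of the population polytope in finite admixture models.
\emph{Bernoulli}, 2015. arXiv:1206.0068.
\end{thebibliography}

\end{document}
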